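# Finite size scaling of volume clustering in the Gaussian Grand Canonical Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly trading volume can cluster near the phase transition of the Grand Canonical Minority Game, whose critical window was predicted to shrink as $N^{-1/4}$. Clustering is measured by the long-time variance of a cumulated observable. For Gaussian strategies, small thresholds $\epsilon>0$ and any learning rate, we prove upper and lower bounds that match up to a factor $\log N$. Up to this factor, the clustering of the total volume diverges only at the end point of the transition line, where it saturates at $N^{1/2}$ in a window $\epsilon\sim N^{-3/4}$. Elsewhere on the line, the clustering of the volume of half of the speculators grows as $1/\epsilon$ down to $\epsilon\sim1/N$. So does that of squared returns, in a slow learning limit. For the original binary strategies we prove a weaker bound, uniform in $\epsilon\ne0$, which excludes macroscopic long memory of the volume beyond the end point.

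---

Busy days on a stock market tend to follow busy days, and large price changes come with intense trading [1]. To a physicist, such persistent collective fluctuations suggest a nearby critical point. Grand Canonical Minority Games [2], whose agents may abstain from trading, are simple enough to test this analogy.

Challet and Marsili [3] solved the simplest of these games by the replica method. They found a line of transitions at threshold $\epsilon=0$, for speculator densities $n_s\ge n_s^\star$. A signal to noise argument led them to a critical window of width $N^{-1/4}$ around this line. They attributed volatility clustering to collective fluctuations of the volume inside that window. Simulations show such anomalies in only a fraction of the runs [4]. Later dynamical solutions concern infinite systems [5], and the random walk explanation of activity correlations is heuristic [6]. We know of no earlier rigorous finite size theory of clustering in this model.

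In this Letter we first state bounds on clustering for the discrete stochastic game. We then derive an exact relation between long-time fluctuations and a static susceptibility, valid at any learning rate. Finally we estimate that susceptibility down to the finite size scale. Two windows emerge, of widths $N^{-3/4}$ and $N^{-1}$.

The market has $N=n_sP$ speculators and $N_p=n_pP$ producers, with $n_p>0$ fixed. The strategy $a_i\in\mathbb R^P$ of speculator $i$ is a row of a matrix $a$, and $\Omega\in\mathbb R^P$ is the sum of the producers' strategies. We call $(a,\Omega)$ a *sample*. All strategy entries are independent. They are uniform signs in *binary* samples, as in Ref. [3], and standard normal in *Gaussian* samples. Continuous strategies go back to Ref. [7], and the argument for $N^{-1/4}$ applies equally to them.

At time $t$ the speculators decide independently whether to trade, $\phi_i(t)=1$, or not, $\phi_i(t)=0$. They trade with probability $\pi_i(t)=1/(1+e^{-\Gamma U_i(t)})$. We allow $0<\Gamma\le\infty$, with $\pi_i=1/2$ at $U_i=0$. The information $\mu(t)$ is drawn independently and uniformly from $\{1,\dots,P\}$. Returns and scores obey

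$$A(t)=\Omega^{\mu(t)}+\sum_i\phi_i(t)a_i^{\mu(t)},\qquad U_i(t+1)=U_i(t)-a_i^{\mu(t)}A(t)-\epsilon .\tag{1}$$

The speculators' volume is $V(t)=\sum_i\phi_i(t)$.

The symbols $\mathrm E$ and $\mathrm{Var}$ refer to the dynamics in a fixed sample, and $\mathbb E,\mathbb P$ refer to the choice of sample. We write $\langle O\rangle=\limsup_T T^{-1}\sum_{t<T}\mathrm E\,O(t)$ and $\sigma^2=\langle A^2\rangle$. The *clustering* of an observable is

$$\mathcal C[O]=\lim_{T\to\infty}\frac1{TP^2}\,\mathrm{Var}\sum_{t<T}O(t).\tag{2}$$

Our bounds hold for both the lower and the upper limit, so convergence is not assumed. For a stationary series with summable autocovariance, $P^2\mathcal C$ is the sum of that autocovariance over all lags. Independent agents with the natural correlation time $P$ would give $\mathcal C[V]\sim1$. Positively correlated volume fluctuations of order $N$, lasting as long, would give $\mathcal C[V]\sim P$.

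As in Refs. [3,8], the statics is described by a minimizer $m\in[0,1]^N$ of

$$H_\epsilon(m)=\frac{\|y(m)\|^2}{P}+2\epsilon\sum_im_i,\qquad y(m)=\Omega+a^\top m .\tag{3}$$

Put $y=y(m)$, $r=\|y\|$ and $\bar V=\sum_im_i$. The predictability is $H_0=r^2/P$. To locate the transition, let $\zeta$ be the standard normal quantile function and define

$$\mathcal J(M)=\Big(n_p+n_s\!\int\! M^2\Big)^{1/2}-n_s\!\int\!\zeta M,\qquad M:(0,1)\to[0,1].\tag{4}$$

We show below that $d_*=\min\mathcal J$ vanishes at a unique density $n_s^\star>2$. For $n_p=1$ this is the value $4.15\ldots$ of Ref. [3].

We let $P\to\infty$ and allow $\epsilon$ and $n_s$ to depend on $P$, unless they are said to be fixed. The notation $X\lesssim Y$ means that $X/Y$ is bounded in probability, and $\asymp$ means both $\lesssim$ and $\gtrsim$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on the fixed parameters.

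**Theorem 1.** *Take Gaussian samples and fix $\bar n>n_s^\star$. There is $\delta_0>0$ such that, for $n_s^\star-\delta_0\le n_s\le\bar n$ and $0<\epsilon\le\delta_0$,*

$$\frac1\Delta\lesssim\mathcal C[V]\lesssim\frac{\log P}{\Delta},\qquad \Delta=|n_s-n_s^\star|+\epsilon^{2/3}+P^{-1/2},\tag{5}$$

*simultaneously for all $\Gamma\in(0,\infty]$ and all initial scores.*

Thus at fixed $n_s>n_s^\star$, no small $\epsilon>0$ raises $\mathcal C[V]$ above order $\log P$. Even at the end point, it falls short of order $P$ by a power of $P$.

Other observables do diverge along the line. One is the volume $V'=\sum_{i\le N/2}\phi_i$ of half of the speculators. Another is the squared return, which we treat only for slow learning. Define $\mathcal C_0$ by Eq. (2), taking $\Gamma\to0$ in a fixed sample with $T=\lfloor\Gamma^{-3/2}\rfloor$. In this definition the game starts from $\pi(0)=m$, so agents with $m_i\in\{0,1\}$ have infinite scores.

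**Theorem 2.** *Take Gaussian samples and fix $n_s>n_s^\star$. There is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) For all $\Gamma\in(0,\infty]$ and all initial scores,*

$$\frac1{\epsilon+1/P}\lesssim\mathcal C[V']\lesssim\frac{\log P}{\epsilon+1/P}.$$

*(b) $\mathcal C_0[A^2]\lesssim1/(\epsilon+1/P)$. If $\epsilon P\to\infty$, then $\mathcal C_0[A^2]\asymp1/\epsilon$.*

The last result covers finite horizons and binary strategies.

**Theorem 3.** *Let $V_T(t)=T^{-1}\sum_{j<T}V(t+j)$. For every sample, $\epsilon\ne0$, $\Gamma$, initial scores and $T\ge1$,*

$$\big\langle(V_T-\bar V)^2\big\rangle\le\frac{4H_0\sigma^2}{\epsilon^2}\,\frac PT.\tag{6}$$

*For binary samples with fixed $n_s>n_s^\star$, w.h.p. the right side is at most $CP^3/T$ for all these parameters at once.*

This excludes a volume autocovariance of order $P^2(t/P)^{-\gamma}$, $\gamma<1$, over a range of $t/P$ that grows with $P$. The relation $H_0/P\sim\epsilon^2$, which gives the exponent $1/4$ in Ref. [3], is what keeps Eq. (6) finite on the line.

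We begin the proofs with the optimality conditions for Eq. (3). Let $v=-ay/P-\epsilon\mathbf 1$. Then $m_i=1$ if $v_i>0$, and $m_i=0$ if $v_i<0$. If $y\neq0$, put $u=y/r$ and $\theta=\epsilon P/r$. These conditions give

$$u\cdot y(m')+\theta\sum_im_i'\ \ge\ r+\theta\bar V\qquad\text{for all }m'\in[0,1]^N.\tag{7}$$

Let $F=\{i:v_i=0\}$, $K=|F|$ and $k=P-K$. Let $b$ be the matrix of the rows $a_i$, $i\in F$, and let $\Pi$ project onto their span.

Call the sample *regular* if these rows are independent and $0<m_i<1$ on $F$. Gaussian samples are almost surely regular for each $\epsilon>0$. Indeed $by=-\epsilon P\mathbf 1$, while no $P+1$ rows lie on an affine hyperplane and any $P$ rows are independent. For each choice of $F$ and of the values of $m$ outside $F$, this equation determines a vector $m_F$ that has a density given $a$. Its entries therefore avoid $0$ and $1$. Also $y\ne0$, since $y=0$ would force $m=0$ and $\Omega=0$.

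Write $\psi=\phi-m$ and introduce

$$x(t)=\sum_{t'<t}\Big[A(t')e_{\mu(t')}-\frac yP\Big],\qquad \xi(t)=A(t)e_{\mu(t)}-\frac{y(\phi(t))}P,$$

where $e_\mu$ are the coordinate vectors. The $\xi(t)$ are martingale differences, and Eq. (1) becomes

$$U(t)=U(0)+vt-ax(t),\qquad \delta x(t):=x(t+1)-x(t)=\frac{a^\top\psi(t)}P+\xi(t).\tag{8}$$

For a regular sample and $\ell\in\mathbb R^N$ with $\ell_F\ne0$, define

$$\chi_\ell=\ell_F^\top(bb^\top)^{-1}\ell_F,\qquad w=Pb^\top(bb^\top)^{-1}\ell_F,\qquad \hat w=w/\|w\|,$$

$$\Theta_\ell(\phi)=\frac1P\min_{\kappa\in\mathbb R}\sum_\mu\big[\hat w_\mu\, y^\mu(\phi)-\kappa\big]^2 .$$

Note that $\chi_{\mathbf 1}=-P^{-1}d\bar V/d\epsilon$ is the response of the volume to the threshold. The next lemma adapts the averaging argument of stochastic approximation [9].

**Lemma 1.** *For $i\notin F$, $\mathrm E|\psi_i(t)|$ decays faster than any power of $t$. If the sample is regular, then*

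$$\mathrm{Var}\sum_{t<T}\ell\cdot\phi(t)=P^2\chi_\ell\sum_{t<T}\mathrm E\,\Theta_\ell(\phi(t))+o(T).\tag{9}$$

*Proof.* Constants denoted by $B$ are positive and may depend on everything except time. By Eq. (8), the conditional mean of $Px\cdot\delta x$ is

$$\sum_i\big[U_i(0)+v_it-U_i\big](\pi_i-m_i).$$

This is bounded above, because $v_i(\pi_i-m_i)\le0$ and

$$U_i(\pi_i-m_i)\ge\min(m_i,1-m_i)|U_i|-1/\Gamma.\tag{10}$$

The increments of $x$ are bounded. By Taylor's formula, $\mathrm E\|x\|^{2j}$ therefore grows by at most $B_j(1+\mathrm E\|x\|^{2j-2})$ per step. Induction gives $\mathrm E\|x(t)\|^{2j}=O(t^j)$. If $v_i\ne0$, the event $|U_i(t)-v_it|>|v_i|t/2$ thus has probability $O(t^{-j})$ for every $j$. Outside it, $|\pi_i-m_i|\le e^{-\Gamma|v_i|t/2}$. This proves the first claim.

Now let the sample be regular and put $z=\Pi x$, so that $bz=U_F(0)-U_F$. By Eq. (10), agents in $F$ contribute at most $B-B'\|z\|$ to the conditional mean of $z\cdot\delta x$. The others contribute at most $Bt\sum_{i\notin F}|\pi_i-m_i|$. Hence the increment of $\mathrm E\|z\|^4$ is at most

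$$\mathrm E\big[4\|z\|^2(B-B'\|z\|)+B(1+\|z\|^2)\big]+o(1),$$

which is bounded above. So $\mathrm E\|z(T)\|^4=O(T)$.

Since $bw=P\ell_F$, summing Eq. (8) against $w$ gives

$$\sum_{t<T}\ell\cdot\psi(t)=w\cdot z(T)-\sum_{t<T}w\cdot\xi(t)+O_{L^2}(1).\tag{11}$$

The first term is $o(\sqrt T)$ in $L^2$. Because $\|w\|^2=P^2\chi_\ell$, the variance of $w\cdot\xi(t)$ given $\phi(t)$ is $P^2\chi_\ell\Theta_\ell(\phi(t))$. ∎

Equation (6) follows from the same variables, without regularity. By Eq. (8),

$$\epsilon(V-\bar V)=y\cdot(\xi-\delta x)-v\cdot\psi,\tag{12}$$

and the last term tends to zero by Lemma 1. Orthogonality gives $\langle\|\sum_{j<T}\xi(t+j)\|^2\rangle\le T\sigma^2$.

To treat $\delta x$, consider $\Phi=\sum_{i\in F}[\Gamma^{-1}\log(1+e^{\Gamma U_i})-m_iU_i]$, with the obvious limit at $\Gamma=\infty$. It is nonnegative and convex, with subgradient $\pi_F-m_F$. Therefore

$$P\,\mathrm E\,[x(t+j)-x(t)]\cdot\delta x(t+j)\le\mathrm E[\Phi(t)-\Phi(t+j)]+o(1)$$

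as $t\to\infty$. The right side telescopes and has nonpositive time average. Moreover $\|\delta x\|^2\le A^2-2y\cdot\delta x/P$, and the last term averages to zero since $\mathrm E\|x(t)\|=o(t)$. Expanding the square yields $\langle\|x(t+T)-x(t)\|^2\rangle\le T\sigma^2$. Summing Eq. (12) over $T$ steps now gives $\epsilon^2T^2\langle(V_T-\bar V)^2\rangle\le4r^2T\sigma^2$, which is Eq. (6).

We turn to Gaussian samples. The stationary law of the game is unknown, but $\Theta_\ell$ can be bounded in all configurations at once. We use the standard facts that w.h.p. $\|a\|\le C\sqrt P$ and $cP\le\|\Omega\|\le CP$. They imply $\|y(m')\|\le CP$ on $[0,1]^N$.

**Lemma 2.** *Suppose $\ell$ is unchanged by a common rotation of all strategies, and $\ell_F\ne0$ w.h.p. Then w.h.p. $c\le\Theta_\ell(\phi)\le C\log P$ for all $\phi\in\{0,1\}^N$.*

*Proof.* A rotation preserves $m$ and the law of the sample, and it rotates $w$. So $\hat w$ is uniform on the sphere, and w.h.p. $\max_\mu\hat w_\mu^2\le C\log P/P$. Taking $\kappa=0$ gives the upper bound.

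For fixed $m'$, the entries of $y(m')$ are independent centered Gaussians of variance at least $N_p$. For small $c_1$, it follows that

$$\mathbb P\big\{|y^\mu(m')|\le c_1\sqrt P\text{ for at least }P/4\text{ values of }\mu\big\}\le2^P(c_1/\sqrt{n_p})^{P/4}\le4^{-N}.\tag{13}$$

W.h.p. this event fails for all $2^N$ vectors $\phi$, and half of the $|\hat w_\mu|$ exceed $1/(2\sqrt P)$. Then at least $P/4$ products $|\hat w_\mu y^\mu(\phi)|$ exceed $c_1/2$.

For small fixed $\eta$, w.h.p. at least $\eta P/2$ of the $|\hat w_\mu|$ are below $\eta/\sqrt P$. At most $\eta P/4$ of the $|y^\mu(\phi)|$ exceed $2C\sqrt{P/\eta}$. So at least $\eta P/4$ products are below $2C\sqrt\eta\le c_1/4$. Any $\kappa$ is at distance at least $c_1/8$ from all members of one of these two groups. ∎

It remains to estimate $\chi_\ell$. The difficulty is that $b$ is nearly square and its rows are selected by the minimization. We use a Kac–Rice type change of variables; see Ref. [10] for related computations in least squares problems.

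Define the $K\times K$ matrix $\Sigma=I-m_Fm_F^\top/(N_p+\|m\|^2)$, which satisfies $cI\preceq\Sigma\preceq I$. Put

$$s=\mathbf 1^\top\Sigma^{-1}\mathbf 1,\qquad \alpha=\mathbf 1^\top\Sigma^{-1}\ell_F/\sqrt s,\qquad q^2=\ell_F^\top\Sigma^{-1}\ell_F-\alpha^2\ \ge\ \min_\kappa\|\ell_F-\kappa\mathbf 1\|^2 .$$

**Lemma 3.** *Let $\ell$ depend only on $m$. Given $(m,y)$ with $K\ge2$, $\chi_\ell$ has the law of*

$$\frac{q^2}Y+\frac{(\alpha-Zq/\sqrt Y)^2}{\theta^2s+X}.\tag{14}$$

*Here $X,Y,Z$ are independent, $Z$ is standard normal, and $Y$ is chi-square with $k+3$ degrees of freedom. The law of $X$ is a mixture of chi-square laws with $k$ and $k+2$ degrees. In particular $1/\chi_{\mathbf 1}$ has the law of $\theta^2+X/s$.*

*Proof.* Fix $F$ and the values of $m$ outside $F$. Given $a$, the map $(m_F,y)\mapsto\Omega=y-a^\top m$ is an affine bijection from $\mathbb R^K\times\{by=-\epsilon P\mathbf 1\}$ onto $\mathbb R^P$. Its Jacobian is $\sqrt{\det bb^\top}$. Writing the surface measure on the constraint as a delta function produces the same factor again. The joint law of $(a,m_F,y)$ is therefore proportional to

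$$\det(bb^\top)\,\delta(by+\epsilon P\mathbf 1)\,\exp\Big[-\tfrac12\sum_i\|a_i\|^2-\frac{\|y-a^\top m\|^2}{2N_p}\Big],$$

restricted by inequalities that involve only $m_F$ and $ay$. By the coarea formula, we may use the delta function to fix $bu=-\theta\mathbf 1$.

Take an orthonormal basis of $\mathbb R^P$ starting with $u$. Apart from the determinant, the other $P-1$ columns of $a$ are independent centered Gaussians with covariance $(I+mm^\top/N_p)^{-1}$. Its restriction to $F$ is $\Sigma$.

Multiply $b$ by $\Sigma^{-1/2}$ and rotate $\mathbb R^K$ so that $\Sigma^{-1/2}\mathbf 1$ becomes $\sqrt s\,e_1$. The first column becomes $-\theta\sqrt s\,e_1$, and the others are standard Gaussian before weighting. The vector $\ell_F$ becomes $(\alpha,\ell')$, with $\|\ell'\|=q$.

Let $W$ be the Gram matrix of the last $K-1$ rows. Regress the Gaussian part of the first row on them, with coefficients $\beta$ and squared residual $X$. Block inversion gives

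$$\det(bb^\top)=\det\Sigma\,\det W\,(\theta^2s+X),\qquad \chi_\ell=\ell'^\top W^{-1}\ell'+\frac{(\alpha-\beta\cdot\ell')^2}{\theta^2s+X}.\tag{15}$$

Before weighting, $W$ is Wishart with $P-1$ degrees of freedom, $\beta$ given $W$ is $\mathcal N(0,W^{-1})$, and $X$ is an independent chi-square with $k$ degrees. The factor $\det W$ raises the Wishart degrees to $P+1$. The factor $\theta^2s+X$ produces the stated mixture. Finally, for $q>0$, the ratio $q^2/\ell'^\top W^{-1}\ell'$ is chi-square with $(P+1)-(K-1)+1=k+3$ degrees [11]. ∎

The problem is now reduced to the two numbers $\theta$ and $k$.

**Lemma 4.** *In the setting of Theorem 1, $K\ge P/2$ w.h.p. and $\theta^2+k/P\asymp\Delta$. In the setting of Theorem 2, also $c\le\theta\le C$ w.h.p. and $k+1\asymp\epsilon P+1$. If in addition $\epsilon P\to\infty$, then $c\epsilon P\le k\le C\epsilon P$ w.h.p.*

*Proof.* (i) We first study $d(\nu)=\min\{\mathcal J(M):n_s\int M=\nu\}$, for $0\le\nu\le n_s$. The functional $\mathcal J$ is strongly convex in $L^2$ on its domain. Its minimizer is $M_0=\min(\rho\zeta_+,1)$, where $\rho^2=n_p+n_s\int M_0^2$. Set $\nu_0=n_s\int M_0\in[c,n_s/2]$. Then

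$$c(\nu-\nu_0)^2\le d(\nu)-d_*\le C(\nu-\nu_0)^2.\tag{16}$$

The lower bound is strong convexity. For the upper bound near $\nu_0$, add a constant to $M_0$ on $\{1/3<M_0<2/3\}$, where the first variation vanishes. Away from $\nu_0$, use boundedness.

We can also write

$$d_*=\min_\rho\Big[\frac\rho2+\frac{n_p}{2\rho}+n_s\int\min_{0\le M\le1}\Big(\frac{M^2}{2\rho}-\zeta M\Big)\Big],$$

where $\rho^2$ may be restricted to $[n_p,n_p+\bar n]$. The integral lies between $-\rho/4$ and a negative constant depending only on $n_p$. Hence $d_*>0$ for $n_s\le2$, and $d_*$ decreases in $n_s$ with slopes in $[-C,-c]$. It has a unique zero $n_s^\star>2$, and $|d_*|\asymp|n_s-n_s^\star|$. We take $\delta_0<(n_s^\star-2)/2$.

(ii) For compact convex $D\subset[0,1]^N$, define

$$S(D)=\frac1P\max_{\|u'\|=1}\min_{m'\in D}u'\cdot y(m').$$

The distance from the origin to $y(D)$ is $PS(D)_+$. If $S(D)<0$, then $y(D)$ contains the centered ball of radius $P|S(D)|$.

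We use Gordon's inequality in the following form [12]. For a standard Gaussian matrix $G$, independent standard Gaussian vectors $g,h$, and $p,p'$ ranging over compact sets,

$$\mathbb P\{\min_p\max_{p'}p'\cdot Gp<\tau\}\le2\,\mathbb P\{\min_p\max_{p'}(\|p\|\,g\cdot p'+\|p'\|\,h\cdot p)\le\tau\}.$$

Apply it to $\tilde m=(\sqrt{N_p},m')$ and $u'$, in both orders. With $R=P^{-1}\min_{m'\in D}(\|g\|\|\tilde m\|-h\cdot\tilde m)$, we obtain

$$\mathbb P\{S_+<\tau\}\le2\,\mathbb P\{R\le\tau\},\qquad \mathbb P\{S>\tau\}\le2\,\mathbb P\{R\ge\tau\}.$$

Let $D_\nu$ be the slice $\sum m_i'=\nu P$ of the cube. Up to $O_{L^2}(P^{-1/2})$, the corresponding $R$ equals $d(\nu)$ with $\zeta$ replaced by the empirical quantile function $\zeta_N$ of $h_1,\dots,h_N$. Here Jensen's inequality lets us take $M$ constant on the $N$ quantile cells. Moreover $\int|\zeta-\zeta_N|$ is the $L^1$ distance between the distribution functions, which is $O_{L^2}(N^{-1/2})$ by Minkowski's inequality. These errors are uniform in $\nu$.

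Since $R$ is $C/\sqrt P$-Lipschitz in $(g,h)$, Gaussian concentration gives, for each $\nu$,

$$S(D_\nu)\le d(\nu)+\tau/\sqrt P,\qquad S(D_\nu)_+\ge d(\nu)-\tau/\sqrt P,\tag{17}$$

except with probability $Ce^{-c\tau^2}$. The same holds for $S_*=S([0,1]^N)$ and $d_*$.

This argument also applies with $n_p=0$. In that case $\min\mathcal J<0$ for $n_s>2$, as $M=\min(\eta\zeta_+,1)$ with small $\eta$ shows. Thus w.h.p.

$$\Lambda(u'):=\sum_i(-a_i\cdot u')_+\ge cP\qquad\text{for all unit }u'.\tag{18}$$

(iii) Comparing values of Eq. (3) gives $r^2\le P^2(S_*)_+^2+2\epsilon PN$. Hence $\mathbb Er^2\le CP^2\Delta$, and $r\le C\sqrt{\delta_0}\,P$ w.h.p. For small $\delta_0$ we get $\|a^\top m\|\ge cP$, so $\bar V\ge\|m\|^2\ge cP$.

Use Eq. (7) with $m'=0$ and with $m_i'=\mathbb 1\{a_i\cdot u<0\}$. This gives

$$u\cdot\Omega\ge\max\{\theta\bar V,\ \Lambda(u)-\theta N\}.$$

Therefore, w.h.p.,

$$\theta\le C,\qquad cr\le\Omega\cdot y/N_p\le Cr.\tag{19}$$

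(iv) We show that $\theta^2+r/P\lesssim\Delta$. The function $f(\nu)=S(D_\nu)_+$ is convex. With $\bar\nu=\bar V/P$, Eq. (7) says

$$f(\nu)\ge r/P+\theta(\bar\nu-\nu),\qquad\text{with equality at }\bar\nu.\tag{20}$$

Choose $\tau$ large, then $L$ large, and set $\nu_j=\nu_0+jL\sqrt\Delta$ for $j=-2,-1,0,1$. If some $\nu_j\notin[0,n_s]$, then $\Delta\ge c/L^2$ and the claim follows from step (iii).

Otherwise, outside an event of probability $Ce^{-c\tau^2}$, Eqs. (16) and (17) give

$$f(\nu_0)\le(C+\tau)\Delta,\qquad cL^2\Delta\le f(\nu_j)\le CL^2\Delta\quad(j\ne0).$$

Suppose $\bar\nu\le\nu_{-1}$. Convexity then gives $r/P\ge cL^2\Delta$ and $\theta\ge cL\sqrt\Delta$. This contradicts $\theta r/P=\epsilon\le\Delta^{3/2}$. So $\bar\nu>\nu_{-1}$, and Eq. (20) at $\nu_{-2}$ yields $r/P+\theta L\sqrt\Delta\le CL^2\Delta$, as claimed.

(v) For the reverse bound, $\theta r/P=\epsilon$ already gives $\theta^2+r/P\ge\epsilon^{2/3}$. So we may assume $\epsilon^{2/3}<\Delta/2$.

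We first show that the sample is rarely much closer than $P^{-1/2}$ to its own transition. This scale is familiar from random convex programs [13]. We have $PS_*=\max_{u'}[u'\cdot\Omega-\Lambda(u')]$. With $\lambda=\max_{u'}u'\cdot\Omega/\Lambda(u')$, Eq. (18) gives $|S_*|\ge c|\lambda-1|$. Given $a$ and the direction of $\Omega$, $\log\lambda$ is a translate of $\log\|\Omega\|$, whose density is at most $C\sqrt P$. Hence $|S_*|\gtrsim P^{-1/2}$. Equation (17) also gives $|S_*|\ge|d_*|-\tau/\sqrt P$. Together these yield $|S_*|\gtrsim\Delta$.

If $S_*>0$, then $r/P\ge S_*$ and we are done. If $S_*<0$, put $\omega=\min(|S_*|,\Delta)$ and choose $m'$ with $y(m')=-P\omega u$. Let $\nu'=\sum m_i'/P$. Equation (7) gives $\theta(\nu'-\bar\nu)\ge\omega$.

Now $\nu'-\bar\nu\le CL\sqrt\Delta$. This is trivial if $\Delta\ge c/L^2$. Otherwise $f(\nu')\le\Delta$ and convexity force $\nu'<\nu_1$, while $\bar\nu>\nu_{-1}$. Thus $\theta\gtrsim\sqrt\Delta$, and we have proved

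$$\theta^2+r/P\asymp\Delta.\tag{21}$$

(vi) Finally we relate $k$ to $r$. For standard Gaussian $g$ and a Lipschitz vector field $\varphi$, the variable $g\cdot\varphi-\operatorname{div}\varphi$ has mean zero and variance $\mathbb E[\|\varphi\|^2+\operatorname{tr}((\nabla\varphi)^2)]$ [14, Theorem 2.1].

The map $\Omega\mapsto y$ is 1-Lipschitz, being the proximal map of $\sum_i(-a_i\cdot y-\epsilon P)_+$. At regular samples its derivative is $I-\Pi$, a projector of rank $k$. Hence $\mathbb Ek=\mathbb E\,\Omega\cdot y/N_p$, and

$$\mathbb E\big(k-\Omega\cdot y/N_p\big)^2=\mathbb Er^2/N_p+\mathbb Ek\le C(\mathbb Er^2)^{1/2}.\tag{22}$$

The right side is at most $CP\sqrt\Delta=o(P^2\Delta^2)$. Step (iii) and Eq. (21) now give $\theta^2+k/P\asymp\Delta$. They also give $k\le P/2$ w.h.p. for small $\delta_0$.

If $n_s>n_s^\star$ is fixed, then $S_*\le-c$ except with probability $Ce^{-cP}$. Equation (7) with $y(m')=-cPu$ gives $\theta\ge c$. Since always $r\le\|\Omega\|$, we get $\mathbb Er^2\le C\epsilon^2P^2+o(1)$. Equations (19) and (22) give the remaining claims. ∎

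Theorem 1 follows. By Lemma 4, $s\asymp P$ and $X=k+o(P\Delta)$ in probability. Lemma 3 then gives $\chi_{\mathbf 1}\asymp1/\Delta$. Lemmas 1 and 2 turn this into Eq. (5).

In the setting of Theorem 2, $\theta^2s\ge cP$ w.h.p. For $\ell$ depending only on $m$, Eq. (14) therefore shows that

$$\|\ell_F\|^2\le CP,\quad q^2\ge cP\quad\Longrightarrow\quad\chi_\ell\asymp\frac P{k+1}\asymp\frac1{\epsilon+1/P}.\tag{23}$$

If $\epsilon P\to\infty$, then more precisely $\chi_\ell\ge c/\epsilon$ w.h.p. Given $K$, the set $F$ is uniform by exchangeability, so w.h.p. each half of the speculators contains at least $K/3$ of its elements. The indicator of the first half thus satisfies Eq. (23). Lemmas 1 and 2 prove Theorem 2(a).

To prove Theorem 2(b), note that the conditional mean of $A^2$ is

$$Q(\pi)=\frac{\|y(\pi)\|^2}P+\sum_i\frac{\|a_i\|^2}P\pi_i(1-\pi_i).$$

Its gradient on $F$ at $m$ is $\ell=\ell^0+\ell^1$, where

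$$\ell_i^0=1-2\epsilon-2m_i,\qquad \ell_i^1=(\|a_i\|^2/P-1)(1-2m_i).$$

We first justify linearizing $Q$, with constants $B$ now independent of $\Gamma$. Since $\pi(0)=m$, the conditional mean of $z\cdot\delta x$ is

$$-\frac1P\sum_{i\in F}[U_i-U_i(0)](\pi_i-m_i)\le-B'\min(\Gamma\|z\|^2,\|z\|).$$

For $\mathcal L=\exp\sqrt{1+\Gamma\|z\|^2}$ and small $\Gamma$, Taylor's formula bounds the conditional mean increment of $\mathcal L$ by

$$\Gamma\mathcal L\Big[B-B'\frac{\min(\Gamma\|z\|^2,\|z\|)}{\sqrt{1+\Gamma\|z\|^2}}\Big]\le\Gamma(B''-\mathcal L).$$

So $\mathrm E\mathcal L$ is bounded uniformly in $t$ and $\Gamma$. In $L^4$ we obtain $z=O(\Gamma^{-1/2})$ and $\pi-m=O(\Gamma^{1/2})$.

As $T=\lfloor\Gamma^{-3/2}\rfloor$, both the boundary term in Eq. (11) and the summed quadratic remainder of $Q$ are $o(\sqrt T)$ in $L^2$. Thus Eq. (9) still holds, and

$$\sum_{t<T}[A^2-Q(m)]=\sum_{t<T}\ell\cdot\psi+\sum_{t<T}\big[A^2-Q(\pi)-\ell\cdot(\phi-\pi)\big]+o_{L^2}(\sqrt T).$$

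The last sum is a martingale. Uniformly in $t$, $\mathrm EA^4$ tends to its value at $\pi=m$, which is at most

$$\frac CP\sum_\mu\Big[(y^\mu)^4+\Big(\sum_i(a_i^\mu)^2\Big)^2\Big]\le CP^2\quad\text{w.h.p.}$$

Here we used that $u$ is uniform on the sphere. The martingale therefore has variance at most $CP^2T$. Since $\sum_\mu\hat w_\mu^4\le C/P$ w.h.p., Cauchy–Schwarz also gives $\mathrm E\Theta_\ell\le C$. With Lemma 2, w.h.p.

$$c\sqrt{\chi_\ell}-C\le\sqrt{\mathcal C_0[A^2]}\le C\sqrt{\chi_\ell}+C.\tag{24}$$

Next, $\ell^0$ satisfies the conditions of Eq. (23). Suppose $m_F$ were within $\eta\sqrt P$ of a constant vector. Then $m$ would be within $2\eta\sqrt P$ of a vector $m'$ with entries in $\{0,1,\kappa\}$, for some $\kappa\in\eta\mathbb Z\cap[0,1]$. There are at most $3^N(1+1/\eta)$ such vectors. By Eq. (13), w.h.p. all have $\|y(m')\|\ge c_1P/2$. This would give $r\ge(c_1/2-C\eta)P$, contradicting $r\le C\epsilon P$ for small $\eta$ and $\epsilon_0$.

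The correction satisfies $\|\ell^1\|^2\le\sum_{i\le N}(\|a_i\|^2/P-1)^2\lesssim1$. The identity (15) holds for every vector, so

$$\chi_{\ell^1}\lesssim\|W^{-1}\|+(1+\|\beta\|^2)/P.$$

Given $(m,y)$, the inverse Wishart moments are [11]

$$\mathbb E\|\beta\|^2=\mathbb E\operatorname{tr}W^{-1}=\frac{K-1}{k+1},\qquad \mathbb E\operatorname{tr}W^{-2}=\frac{(K-1)P}{(k+2)(k+1)(k-1)},$$

the second for $k\ge2$. Thus $\chi_{\ell^1}\lesssim P/(k+1)$ always, and $\chi_{\ell^1}=o(P/k)$ in probability if $\epsilon P\to\infty$. Since $\sqrt{\chi_\ell}$ is a norm of $\ell_F$, Eqs. (23) and (24) prove Theorem 2(b) for small enough $\epsilon_0$.

Only the binary part of Theorem 3 remains. W.h.p. $\|y(\phi)\|\le CP$ for all $\phi$, so $\sigma^2\le CP$. We need two results on matrices of independent signs, each valid w.h.p. when the dimensions are proportional.

The first is universality [15, Eq. (1.3) and Theorem 9.1]. If $G$ has $P$ rows and $D$ is a compact convex subset of the unit ball, then

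$$\min_{p\in D}\|Gp\|\le\Big(\mathbb E\min_{p\in D}\big[\sqrt P\|p\|+h\cdot p\big]\Big)_++o(\sqrt P).$$

The second says that if $N\ge2P$, then $\|au'\|_1\ge cN$ for all unit $u'$ [16].

Since $d_*<0$, the minimum of $\mathcal J$ over $\eta\le M\le1-\eta$ is negative for some $\eta>0$. Apply universality to the vectors $(m',\mathbf 1_{N_p})/\sqrt{N+N_p}$ with $m'\in[\eta,1-\eta]^N$. The expectation is negative by the computation in step (ii). So this smaller cube contains an $m^0$ with $\|y(m^0)\|=o(P)$.

Take any $\epsilon\ne0$ with $y\neq0$. The vector $m'=m^0-\eta\,\mathrm{sign}(au)$ lies in $[0,1]^N$ and satisfies $u\cdot y(m')\le-cP$. Equation (7) gives $|\theta|\ge c$, that is, $H_0\le C\epsilon^2P$. This bound is trivial if $y=0$, and Theorem 3 is proved.

Equation (5) has the form of the susceptibility of a mean field ferromagnet, with $\epsilon$ as the field and $n_s$ as the inverse temperature. For the total volume, the transition line behaves as a coexistence line ending in a single critical point. Theorem 2 shows in what sense the rest of the line is critical. Each half of the market has clustering of order $1/\epsilon$, up to the logarithm, but the slow fluctuations of the two halves cancel in the total. For slow learning, squared returns inherit this divergence in arbitrarily large markets, although the total volume does not. In the notation of Ref. [3], the correlation volume exponent for these observables is $d\nu=1$ on the line, and $d\nu=4/3$ for the total volume at the end point, in place of $4$.

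These statements have definite limits. They concern large $P$ and long times, so they do not contradict simulations with a few tens of information states. They control integrated correlations, and do not determine equal-time variances or the tails of returns. The matching bounds are proved only for Gaussian strategies, and those for squared returns only for slow learning.

We conclude that, with Gaussian strategies, tuning the game toward its transition from $\epsilon>0$ produces volume clustering of order $N^{1/2}$ and no more, up to a logarithm. Extending Theorem 2(b) to fast learning is the natural next problem.

---

[1] V. Plerou et al., Phys. Rev. E **62**, R3023 (2000).

[2] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997); F. Slanina and Y.-C. Zhang, Physica A **272**, 257 (1999); D. Challet, M. Marsili and Y.-C. Zhang, Physica A **294**, 514 (2001).

[3] D. Challet and M. Marsili, Phys. Rev. E **68**, 036132 (2003).

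[4] D. Challet, M. Marsili and A. De Martino, cond-mat/0401628.

[5] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, cond-mat/0407595; T. Galla and A. De Martino, arXiv:0712.0337.

[6] J.-P. Bouchaud, I. Giardina and M. Mézard, Quant. Finance **1**, 212 (2001).

[7] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[8] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000); M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001).

[9] B. T. Polyak and A. B. Juditsky, SIAM J. Control Optim. **30**, 838 (1992); J. Duchi and F. Ruan, Ann. Statist. **49**, 21 (2021).

[10] Y. V. Fyodorov and R. Tublin, arXiv:2112.13446; P. C. Bellec, arXiv:2501.02624.

[11] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Chap. 3, Wiley (1982); D. von Rosen, Scand. J. Statist. **15**, 97 (1988).

[12] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. COLT, PMLR **40**, 1683 (2015).

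[13] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Inf. Inference **3**, 224 (2014).

[14] P. C. Bellec and C.-H. Zhang, Ann. Statist. **49**, 1864 (2021); arXiv:1811.04121.

[15] S. Oymak and J. A. Tropp, Inf. Inference **7**, 337 (2018); arXiv:1511.09433.

[16] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, J. Reine Angew. Math. **589**, 1 (2005).
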